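# On the Leading Constant of Langevin Diffusion for Pure-Private Euclidean (Convex) Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Thakurta and Upadhyay showed that Langevin diffusion (LD) attains the optimal order of excess risk, up to logarithms, for $\varepsilon$-differentially private empirical risk minimization (DP-ERM) and stochastic convex optimization (DP-SCO). We sharpen this to a statement about leading constants, in the high-dimensional regime where privacy dominates the error. We determine the exact temperature down to which the stationary law of LD is within vanishing total variation distance of an $\varepsilon$-DP mechanism. For Lipschitz convex losses, the resulting mechanism lowers the leading constant from $4$ to about $0.569$, and we prove a lower bound of $1/e\approx0.368$. For strongly convex losses, we place the minimax constant between $0.270$ and $0.324$. For smooth regularized losses we determine it exactly. It equals $0.0809\ldots$, about 25 times less than the constant of objective perturbation.

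## 1 Introduction

The optimal rates of private convex optimization are well understood. Bassily et al. (2014) found them for DP-ERM. Under pure $\varepsilon$-DP, Ganesh et al. (2022) obtained excess population risk $O(\frac1{\sqrt n}+\frac p{\varepsilon n})$ for convex losses and $O(\frac1{mn}+\frac{p^2\log n}{m\varepsilon^2n^2})$ for $m$-strongly convex losses. Their only primitive is the stationary law of LD, which is the exponential mechanism of McSherry & Talwar (2007).

Packing lower bounds show that the polynomial dependence on the parameters cannot be improved. Three questions remain. How large is the minimax risk, as a number? Does the usual sensitivity calculation give the right temperature for LD? Does smoothness help, although it leaves the rate unchanged? We make the following contributions.

1. We find the critical temperature of LD under $\varepsilon$-DP. Above it, a vanishing change in total variation makes the stationary law $\varepsilon$-DP. Below it, no such change does.
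2. We bound the minimax constants of DP-ERM and DP-SCO to within a factor $1.55$ for convex losses and $1.20$ for strongly convex losses, without assuming smoothness.
3. We determine the minimax constant exactly for smooth regularized losses. It is less than a third of the non-smooth constant.
4. We develop two tools:

   (a) A Rényi divergence bound between two stationary laws at different temperatures, which grows only logarithmically in the size of the perturbation.

   (b) A proof that one stationary sample at a random temperature is $\varepsilon$-DP and has the optimal rate, with no logarithmic factor.

**Problem description:** Let $\mathcal C\subset\mathbb R^p$ be compact and convex with nonempty interior. We identify a record with its loss function $\ell$, which is always convex and $L$-Lipschitz on $\mathcal C$ in the Euclidean norm. A data set is $D=(\ell_1,\dots,\ell_n)$, and $\mathsf d$ denotes Hamming distance. A mechanism is $\varepsilon$-DP if replacing one record changes the probability of any event by at most a factor $e^\varepsilon$. We consider three classes.

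- **Convex:** $\mathcal C$ lies in the ball $\mathbb B(0,R)$.
- **$m$-SC:** every $\ell$ is $m$-strongly convex. This forces $\operatorname{diam}\mathcal C\le2L/m$.
- **Smooth:** a record incurs loss $\ell(\theta)+\frac m2\|\theta\|^2$, where $\nabla^2\ell$ is bounded by $M$ and is $M$-Lipschitz, both in operator norm. Here $\mathcal C=\mathbb B(0,2L/m)$, so the constraint is inactive at every minimizer. Examples are ridge-regularized logistic regression and mean estimation.

We write $\mathsf{Risk}_{\mathsf{ERM}}$ for the excess average loss on $D$. We write $\mathsf{Risk}_{\mathsf{SCO}}$ for the excess expected loss under the distribution from which the records are drawn i.i.d. The minimax risk of a class is the least worst-case expected risk of an $\varepsilon$-DP mechanism, for the worst admissible $\mathcal C$.

Asymptotic statements refer to the regime
$$p\to\infty,\qquad n/p\to\infty,\qquad n\le p^2/\log^5p, \tag{1}$$
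with $\varepsilon>0$ and the parameters of the class fixed. Up to the logarithm, this is the whole range in which the DP-SCO risk tends to zero and is dominated by its privacy term.

**Langevin Diffusion (LD):** Put $G_D=\frac1n\sum_i\ell_i+r$. Here $r=0$ for $m$-SC, and $r=\frac m2\|\theta\|^2$ for the other two classes. For Convex, $m$ is a tuning parameter and $r$ is not part of the risk. In every case $G_D$ is $m$-strongly convex. The diffusion $d\theta_t=-\beta\nabla G_D(\theta_t)\,dt+\sqrt2\,dW_t$, reflected at $\partial\mathcal C$, has stationary density
$$\pi_D(\theta)\propto e^{-\beta G_D(\theta)}\,\mathbb 1(\theta\in\mathcal C). \tag{2}$$
We use LD only through (2).

### 1.1 Our Results and Techniques: Conceptual Contributions

**Leading constants for DP-ERM and DP-SCO:** All our upper bounds involve the number
$$\kappa=\max_{x>0}\frac{x^2}{e^x-1}=0.6476\ldots$$
Equivalently, $\kappa$ is the least constant with $\log(1+y)\le\sqrt{\kappa y}$ for all $y\ge0$.

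**Theorem 1.1** (Theorems D.2 and E.2). *In regime (1), for each class and for both DP-ERM and DP-SCO, the minimax risk divided by the unit in Table 1 lies between the last two entries of its row, up to $o(1)$.*

| Class | Unit | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|---|
| Convex | $\frac{LRp}{\varepsilon n}$ | $4$ | $\sqrt{\kappa/2}\approx0.569$ | $1/e\approx0.368$ |
| $m$-SC | $\frac{L^2p^2}{m\varepsilon^2n^2}$ | unspecified $O(1)$ | $\kappa/2\approx0.324$ | $2/e^2\approx0.271$ |
| Smooth | $\frac{L^2p^2}{m\varepsilon^2n^2}$ | $2$, already for linear $\ell$ | $\kappa/8\approx0.081$ | $\kappa/8$ |

Table 1: Leading constants under $\varepsilon$-DP. The earlier bounds are explained in Section 1.3.

For strongly convex losses, the sample size our mechanism needs to reach a given risk is within 10% of the best possible. The last two rows show that non-smoothness has a statistical cost under pure privacy, which the rates do not reveal.

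**A critical temperature for pure privacy:** Define
$$\beta^*=\frac{2m\varepsilon^2n^2}{\kappa L^2p}\ \ \text{(Convex and $m$-SC)},\qquad \beta^*=\frac{4m\varepsilon^2n^2}{\kappa L^2p}\ \ \text{(Smooth)}. \tag{3}$$

**Theorem 1.2** (Theorems D.1 and E.3 for $m$-SC). *Fix $\xi\in(0,1)$ and assume (1).*

- *If $\beta=(1-\xi)^2\beta^*$, some $\varepsilon$-DP mechanism is within total variation distance $o(1)$ of $\pi_D$ on every data set $D$.*
- *If $\beta=(1+\xi)^2\beta^*$, then for a suitable $\mathcal C$, every $\varepsilon$-DP mechanism is at distance $1-o(1)$ from $\pi_D$ on some $D$.*

At $\beta^*$, the sensitivity calculation certifies only the privacy parameter $2\beta^*L\operatorname{diam}(\mathcal C)/n$. This diverges when $\operatorname{diam}\mathcal C\asymp L/m$. That calculation protects against a record chosen after the output is known. Such an output is very atypical for the data set containing the record, so the mechanism can lower its probability at almost no cost.

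### 1.2 Our Results and Techniques: Technical Contributions

**LD at a random temperature (Appendix B):** The Euclidean Laplace distribution is a Gamma mixture of Gaussians. We show that the same mixing makes any strongly log-concave exponential mechanism purely private.

**Theorem 1.3** (Theorem B.1 for $m$-SC). *For all $n,p,\varepsilon$, one sample from (2), with $1/\beta$ drawn from a suitable Gamma law, is $\varepsilon$-DP and satisfies*
$$\mathbb E[\mathsf{Risk}_{\mathsf{SCO}}]\le\frac{2L^2}{mn}+\frac{36L^2p^2}{m\varepsilon^2n^2}.$$

Our main mechanism falls back on this one with vanishing probability.

**Rényi divergence across temperatures (Appendix C):** Adding $k$ records can move a stationary law by a divergence quadratic in $k$, while pure privacy allows only $\varepsilon k$. We compare the new law with the old data's law at a *higher* temperature. The divergence is then about $p\log(1+\frac{\beta L^2k^2}{2mn^2p})$. This is at most $\varepsilon k$ for all $k>0$ exactly when $\beta\le\beta^*$.

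**From divergence bounds to $\varepsilon$-DP (Appendix D):** We restrict each $\pi_{D'}$ to a typical set and discount it by $e^{-\varepsilon\mathsf d(D,D')}$. We then take the pointwise maximum over $D'$. The main step is to show that this envelope has mass $1+o(1)$, so that normalization costs no privacy. A union bound over the sets of replaced records is too expensive. We use a random subsample to reduce the number of such sets to $e^{o(p)}$.

**Lower bounds (Appendix E):** A group of $xp/\varepsilon$ records cannot reveal a random direction to within an angle whose sine is below $e^{-x}$. We choose losses for which this angular error is costly. For the smooth class we use many groups, so that shrinking the output cannot help.

### 1.3 Related Works

**Comparison to Ganesh et al. (2022):** Their convex mechanism, like that of Bassily et al. (2014), uses $\beta=\varepsilon n/(2L\operatorname{diam}\mathcal C)$. On a ball, the risk bound $p/\beta$ gives the constant $4$ in Table 1. Their strongly convex mechanism is iterated and loses a factor $\log n$ for DP-SCO. That logarithm can also be removed by combining their convex bound with the reduction of Feldman et al. (2020). Thus the new content of Theorem 1.3 is the one-sample mechanism and its explicit constants. We use their dimension-free stability bound, found independently by Gopi et al. (2022).

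**Comparison to Chaudhuri et al. (2011):** For linear $\ell$, output perturbation and objective perturbation both add Euclidean Laplace noise. This is the $K$-norm mechanism of Hardt & Talwar (2010), and its leading constant is $2$. Table 1 shows that its root mean squared error for mean estimation in regime (1) is nearly five times the optimum. Our lower bounds refine the packing method of Hardt & Talwar (2010).

**Comparison to envelope constructions:** Enforcing privacy through an extremum of distance-weighted densities is due to Borgs et al. (2018). Related ideas underlie the inverse sensitivity mechanism (Asi & Duchi, 2020) and the transcript envelopes of Fitzsimons (2026). Lin et al. (2025) turn approximate privacy into pure privacy by randomized post-processing. Our contribution here is an envelope bound that loses no constant factor in $\varepsilon$.

**Other work:** Gopi et al. (2022) give a sharp Gaussian privacy analysis of (2). Asi et al. (2021) treat pure DP-SCO under growth conditions, and Lowy (2026) treats heavy tails. Those two papers concern rates. We know of no published bounds that locate the pure-DP constants in Table 1.

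### 1.4 Future Directions

We do not close the gaps in the first two rows of Table 1. Theorem 1.2 shows that the strongly convex gap cannot be closed simply by lowering the temperature. The mechanism of Appendix D is information-theoretic and its guarantees are asymptotic, so an efficient version is open. We also leave open the leading constants outside regime (1) and under $(\varepsilon,\delta)$-DP.

## A Notation and Preliminaries

For an $m$-strongly convex Lipschitz function $G$ on $\mathcal C$, let $\theta_G$ be its minimizer and $G^*=G(\theta_G)$. Put $Z(\beta)=\int_{\mathcal C}e^{-\beta(G-G^*)}$ and $\pi\propto e^{-\beta G}$. The Rényi divergence is $\mathsf R_{1+\eta}(\pi,\nu)=\frac1\eta\log\int\pi^{1+\eta}\nu^{-\eta}$. All $o(\cdot)$ terms are uniform over data sets and admissible constraint sets.

**Fact A.1** (Bakry & Émery, 1985; Bobkov & Ledoux, 2000). *If $\log(\rho/\pi)$ is Lipschitz, then*
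$$\mathrm{KL}(\rho\|\pi)\le\frac1{2\beta m}\,\mathbb E_\rho\|\nabla\log(\rho/\pi)\|^2.$$
*Consequently, every $K$-Lipschitz $f$ satisfies $\operatorname{Var}_\pi f\le K^2/(\beta m)$ and $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{K^2/(2\beta m)}$.*

**Fact A.2** (Prékopa–Leindler). *Let $\lambda\in(0,1)$ and let $f,g,h\ge0$ be measurable on $\mathbb R^p$. If $h((1-\lambda)x+\lambda y)\ge f(x)^{1-\lambda}g(y)^\lambda$ for all $x,y$, then $\int h\ge(\int f)^{1-\lambda}(\int g)^\lambda$.*

The next two lemmas are standard. We include proofs because the constants matter.

**Lemma A.3.**

*(a) For $u\in\mathcal C$, we have $\mathbb E_\pi\langle\nabla G(\theta),\theta-u\rangle\le p/\beta$. Hence $\mathbb E_\pi G-G^*\le p/\beta$ and $\mathbb E_\pi\|\theta-\theta_G\|^2\le p/(\beta m)$.*

*(b) We have $-Z'(\beta)/Z(\beta)\le p/\beta$, so $\beta^pZ(\beta)$ is nondecreasing.*

*(c) Let $h$ be $\Delta$-Lipschitz, let $G+h$ be $m$-strongly convex, and let $\pi'\propto e^{-\beta(G+h)}$. Then $|\mathbb E_\pi f-\mathbb E_{\pi'}f|\le K\Delta/m$ for every $K$-Lipschitz $f$.*

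*Proof.* For (a), apply the divergence theorem to $(\theta-u)e^{-\beta G(\theta)}$. Its outward flux is nonnegative because $\mathcal C$ is convex. Next take $u=\theta_G$, for which the inner product is at least $G(\theta)-G^*$ and at least $m\|\theta-\theta_G\|^2$.

Part (b) follows from $-Z'/Z=\mathbb E_\pi G-G^*$.

For (c), let $\pi_t\propto e^{-\beta(G+th)}$. Then $\frac d{dt}\mathbb E_{\pi_t}f=-\beta\operatorname{Cov}_{\pi_t}(f,h)$, which is at most $K\Delta/m$ in absolute value by Fact A.1. $\square$

**Lemma A.4.** *A sample from $\pi_D$ has $\mathbb E[\mathsf{Risk}_{\mathsf{ERM}}]\le p/\beta$ for $m$-SC and Smooth, and $\mathbb E[\mathsf{Risk}_{\mathsf{ERM}}]\le p/\beta+mR^2/4$ for Convex. For i.i.d. data, in every class,*
$$\mathbb E[\mathsf{Risk}_{\mathsf{SCO}}]\le\mathbb E[\mathsf{Risk}_{\mathsf{ERM}}]+\frac{2L^2}{mn}.$$

*Proof.* The first bound is Lemma A.3(a). For Convex, let $\mathcal L=G_D-r$ and $u\in\mathcal C$. Then
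$$\mathcal L(\theta)-\mathcal L(u)\le\langle\nabla G_D(\theta),\theta-u\rangle-m\langle\theta,\theta-u\rangle\le\langle\nabla G_D(\theta),\theta-u\rangle+\frac{m\|u\|^2}4,$$
and Lemma A.3(a) applies again.

By Lemma A.3(c), replacing one record changes the expectation of any $\ell$ by at most $2L^2/(mn)$. Exchanging a record with a fresh one bounds the expected generalization gap by the same quantity (Bousquet & Elisseeff, 2002). Finally, the expected empirical minimum is at most the population minimum. $\square$

## B LD at a Random Temperature and Optimal Rates under $\varepsilon$-DP

**Theorem B.1.** *Let $b=m\varepsilon^2n^2/(12L^2)$. Draw $1/\beta$ from the Gamma law with shape $2p+1$ and rate $b$. Then draw $\theta\sim\pi_D$ and release only $\theta$. For all $n,p,\varepsilon$, this mechanism is $\varepsilon$-DP. It satisfies the bounds of Lemma A.4 with $p/\beta$ replaced by $36L^2p^2/(m\varepsilon^2n^2)$.*

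The privacy loss at $\theta$ grows with both $\beta$ and the distance from $\theta$ to the minimizer. The proof shows that a distant output is evidence of a small $\beta$, so that the product stays bounded. For Gaussians, this is the classical scale-mixture representation of Laplace noise (see Andrews & Mallows, 1974).

*Proof.* For utility, average Lemma A.4 over $\beta$ and use $\mathbb E[p/\beta]=p(2p+1)/b\le3p^2/b$.

For privacy, let $D,D'$ be neighbors. The function $h=G_{D'}-G_D$ is $\Delta$-Lipschitz with $\Delta=2L/n$. For $t\in[0,1]$, let $P_t$ be the output density for the potential $G=G_D+th$. Fix $t$ and $\theta$, and put $E=G(\theta)-G^*$. Given $\theta$, the variable $\beta$ has density
$$f(\beta)\propto\beta^{-2p-2}\,e^{-b/\beta-\beta E}/Z(\beta).$$
By Lemma A.3(b), $\beta^2f(\beta)$ vanishes at $0$ and at $\infty$, and
$$(\beta^2f)'\le(b-p\beta-E\beta^2)f.$$
Integrating gives
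$$p\,\mathbb E_f[\beta]+E\,\mathbb E_f[\beta^2]\le b. \tag{4}$$

The stationary densities are $O((1+\beta)^p)$ and $h$ is bounded, so we may differentiate under the integral:
$$\partial_t\log P_t(\theta)=\mathbb E_f\big[\beta(\mathbb E_\pi h-h(\theta))\big].$$
Strong convexity gives $\|\theta-\theta_G\|\le\sqrt{2E/m}$. By Lemma A.3(a), Cauchy–Schwarz and (4),
$$|\partial_t\log P_t(\theta)|\le\frac\Delta{\sqrt m}\Big(\sqrt{2E\,\mathbb E_f[\beta^2]}+\sqrt{p\,\mathbb E_f[\beta]}\Big)\le\Delta\sqrt{3b/m}=\varepsilon.$$
Integrating over $t\in[0,1]$ proves privacy. $\square$

## C Rényi Divergence Bounds Across Temperatures

We now dominate the stationary laws of all perturbations of a potential $B$ by one reference law that depends only on $B$.

### C.1 Bound for Non-Smooth Losses

**Lemma C.1.** *Let $B$ be $m$-strongly convex and $H$ be $K$-Lipschitz on $\mathcal C$. Put $s=1+\frac{\beta K^2}{2mp}$, $\pi\propto e^{-\beta(B+H)}$ and $\nu\propto e^{-\beta B/s}$. For every $\eta>0$,*
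$$\mathsf R_{1+\eta}(\pi,\nu)\le p\log s+\eta p,\qquad\text{and hence}\qquad\Pr_\pi\big[\pi/\nu>s^pe^{2\eta p}\big]\le e^{-\eta^2p}.$$

The proof uses the Prékopa–Leindler method of Bobkov & Ledoux (2000), with different weights for the points and for the functions.

*Proof.* Let $G=B+H$, $\lambda=\eta/(1+\eta)$ and $t=\lambda/s$. For $x,y\in\mathcal C$ and $z=(1-t)x+ty$,
$$G(z)-G(x)\le t(B(y)-B(x))-\tfrac m2t(1-t)\|x-y\|^2+tK\|x-y\|.$$
The last two terms sum to at most $Q/\beta$, where
$$Q=\frac{\beta tK^2}{2m(1-t)}=p\,\frac{\lambda-t}{1-t}.$$
Define $f=e^{-(1+\eta)\beta G+\eta\beta B/s}$, $g=e^{-\beta B/s}$ and $h=e^{Q-\beta G}$ on $\mathcal C$, and set them to zero outside. We have shown that
$$h((1-t)x+ty)\ge f(x)^{1-\lambda}g(y)^\lambda.$$
Apply Fact A.2 to $f(\frac{1-\lambda}{1-t}\,\cdot)$, $g(\frac\lambda t\,\cdot)$ and $h$:
$$\int h\ge\Big(\frac{1-t}{1-\lambda}\Big)^{(1-\lambda)p}s^{-\lambda p}\Big(\int f\Big)^{1-\lambda}\Big(\int g\Big)^\lambda.$$
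By definition,
$$\lambda\mathsf R_{1+\eta}(\pi,\nu)=(1-\lambda)\log\int f+\lambda\log\int g-\log\int_{\mathcal C}e^{-\beta G}.$$
Since $\log\frac{1-t}{1-\lambda}\ge\frac{\lambda-t}{1-t}=Q/p$, we obtain
$$\lambda\mathsf R_{1+\eta}(\pi,\nu)\le Q+\lambda p\log s-(1-\lambda)Q=\lambda(p\log s+Q).$$
As $Q\le\lambda p\le\eta p$, the first claim follows. The second is Markov's inequality applied to $(\pi/\nu)^\eta$. $\square$

### C.2 Bound for Smooth Losses

Each class is closed under averaging. In the next two statements, $\ell$ and $\ell'$ are any members of the class, $0\le\tau\le\tau_p$ for a given sequence $\tau_p\to0$, and
$$B=r+(1-\tau)\ell,\qquad G=B+\tau\ell',\qquad\pi\propto e^{-\beta G}.$$

**Lemma C.2.** *In the Smooth class, suppose $p\to\infty$ and $p/\beta\to0$. Then $\mathbb E_\pi G-G^*=(1+o(1))\frac p{2\beta}$. Moreover, for each fixed $\eta>0$ there are $c>0$ and a probability density $\nu$, not depending on $\ell'$, such that for large $p$,*
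$$\Pr_\pi\Big[\log\frac\pi\nu>\frac p2\log\Big(1+\frac{\beta L^2\tau^2}{mp}\Big)+\eta p\Big]\le e^{-cp}.$$

*Proof.* Both $\theta_B$ and $\theta_G$ have norm at most $L/m$, so they are interior points. Let $A=\nabla^2B(\theta_B)\succeq m\mathbb I$ and $w=\theta_G-\theta_B$. Then
$$m\|w\|\le\|\nabla B(\theta_G)\|\le L\tau,\qquad \nabla B(\theta_G)=Aw+O(M\|w\|^2).$$
It follows that $\|Aw\|\le(1+o(1))L\tau$. Put $s=1+(1+\eta)\frac{\beta L^2\tau^2}{mp}$. For large $p$,
$$\beta w^\top Aw\le\beta\|Aw\|^2/m\le p(s-1). \tag{5}$$

We first compare $\pi$ with the Gaussian $\gamma=\mathcal N(\theta_G,(\beta A)^{-1})$. Let $g=(\beta A)^{1/2}(\theta-\theta_G)$ and $\mathcal E=\{\|g\|^2\le8p\}$. This ellipsoid has radius $o(1)$, so it lies in $\mathcal C$ and $\|\nabla^2G-A\|=o(1)$ on it. Hence $\beta(G-G^*)=\frac12\|g\|^2+o(p)$ on $\mathcal E$. Since $\gamma(\mathcal E)\ge7/8$, we have $\pi\le e^{o(p)}\gamma$ on $\mathcal E$.

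Outside $\mathcal E$, convexity gives $\beta(G-G^*)\ge3p$. Lemma A.3(b) gives
$$\mathbb E_\pi e^{\beta(G-G^*)/2}=Z(\beta/2)/Z(\beta)\le2^p, \tag{6}$$
so $\pi(\mathcal E^c)\le e^{-p/2}$. Therefore every event that is exponentially unlikely under $\gamma$ is also exponentially unlikely under $\pi$. In particular, $\beta(G-G^*)/p\to1/2$ in probability. By (6) it converges in mean as well, which is the first claim.

Now take $\nu=\mathcal N(\theta_B,s(\beta A)^{-1})$ and $v=(\beta A)^{1/2}w$. By (5),
$$\log\frac\gamma\nu=\frac p2\log s-\frac{\|g\|^2}2+\frac{\|g+v\|^2}{2s}\le\frac p2\log s+\frac{1-1/s}2\big(p-\|g\|^2\big)+\frac{\langle g,v\rangle}s.$$
Under $\gamma$, the vector $g$ is standard Gaussian, and $\|v\|/s\le\sqrt p$. So the last two terms sum to at most $\eta p/4$, except with exponentially small probability. To conclude, use $\pi\le e^{o(p)}\gamma$ on $\mathcal E$ and $\log s\le\log(1+\frac{\beta L^2\tau^2}{mp})+\eta$. $\square$

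**Corollary C.3.** *In any of the three classes, assume (1) and let $\beta=(1-\xi)^2\beta^*$ for a fixed $\xi\in(0,1)$. For each fixed $\eta>0$ there are $c>0$ and a probability density $\nu$, not depending on $\ell'$, such that for large $p$,*
$$\Pr_\pi\big[\pi/\nu>e^{(1-\xi)\varepsilon n\tau+\eta p}\big]\le e^{-cp}.$$

*Proof.* For Convex and $m$-SC, apply Lemma C.1 with $K=L\tau$, strong convexity $(1-\tau)m$, and $\eta/3$ in place of $\eta$. The inequality $\log(1+y)\le\sqrt{\kappa y}$ and (3) give
$$p\log s\le p\log\Big(1+\frac{\beta L^2\tau^2}{2mp}\Big)+o(p)\le(1-\xi)\varepsilon n\tau+o(p).$$
For Smooth, apply Lemma C.2. The same inequality gives $\frac p2\log(1+\frac{\beta L^2\tau^2}{mp})\le(1-\xi)\varepsilon n\tau$. $\square$

## D LD near the Critical Temperature, and DP-ERM and DP-SCO under $\varepsilon$-DP

For the Convex class, we fix $m=\sqrt{2\kappa}\,Lp/(R\varepsilon n)$ from now on. In all three classes and for large $p$, both $G_D-G_D^*$ and the excess risks are at most $6L^2/m$ on $\mathcal C$. Let $\mathcal B_D$ be the output law of Theorem B.1, run with privacy parameter $\varepsilon/2$.

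### D.1 The Private Mechanism

**Theorem D.1.** *Assume (1) and let $\beta=(1-\xi)^2\beta^*$ for a fixed $\xi\in(0,1)$. For large $p$ there is an $\varepsilon$-DP mechanism $\mathcal M$ such that, for every $D$, its output law $\mathcal M_D$ is within total variation distance $o(1)$ of $\pi_D$. Moreover,*
$$\mathcal M_D\le(1+o(1))\,\pi_D+o(1)\,\mathcal B_D+\rho_D, \tag{7}$$
*where $\rho_D$ is a measure of mass $e^{-\Omega(p)}$.*

*Proof.* We may assume that the records come from a finite family. Indeed, by Arzelà–Ascoli we can round each loss, modulo additive constants, to a finite subfamily of its class with uniform error $o(1/\beta)$. Rounding acts on each record separately and changes $\pi_D$ by a factor $1+o(1)$. None of the bounds below depends on the size of the family.

Set
$$\sigma^2=\frac{\beta L^2}{mn^2},\qquad k_0=\frac\varepsilon{8\sigma^2},\qquad k_1=p\log^2\frac np,\qquad N=\Big\lceil\frac n{\log^4p}\Big\rceil,\qquad t=\frac p{\sqrt{\log p}}.$$
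By (3), both $p\sigma^2$ and $k_0/p$ are positive constants. So is $\eta=\xi^2\varepsilon k_0/(2p)$.

**Step 1: typical outputs.** For $i\le n$ let
$$X_i^D(\theta)=\frac\beta n\big(\ell_i(\theta)-\mathbb E_{\pi_D}\ell_i\big).$$
Fact A.1 gives
$$\mathbb E_{\pi_D}e^{aX_i^D}\le e^{a^2\sigma^2/2}\qquad\text{for all }a\in\mathbb R. \tag{8}$$

Let $I$ be a uniformly random $N$-subset of $[n]$. Let $\pi_{D,I}$ be the stationary density for the potential $r+\frac1N\sum_{i\in I}\ell_i$. Call $S\subseteq I$ *small* if $|S|\le2k_1N/n$. By (1), this threshold is $O(p/\log^2p)$, so each $I$ has $e^{o(p)}$ small subsets.

For a small $S$, apply Corollary C.3 with
$$\tau=|S|/N\le2k_1/n=o(1),\qquad B=r+\frac1N\sum_{i\in I\setminus S}\ell_i.$$
Call the resulting density $\nu_{D,I,S}$. It depends on $D$ only through the records indexed by $I\setminus S$.

Say that $I$ *certifies* $\theta$ for $D$ if both of the following hold:
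$$\pi_D(\theta)\le e^t\,\pi_{D,I}(\theta), \tag{9}$$
$$\pi_{D,I}(\theta)\le e^{(1-\xi)\varepsilon n|S|/N+\eta p}\,\nu_{D,I,S}(\theta)\quad\text{for every small }S\subseteq I. \tag{10}$$
The typical set $T_D$ consists of the points $\theta$ that satisfy $\min_iX_i^D(\theta)\ge-\varepsilon/4$ and are certified by at least three quarters of the sets $I$.

We claim that $\pi_D(T_D)=1-o(1)$. By (8), the condition on the $X_i^D$ fails with probability at most $ne^{-\varepsilon^2/(32\sigma^2)}=o(1)$.

For almost every $\theta$, the subsample average of the gradients has mean squared error at most $L^2/N$. So Fact A.1 gives
$$\mathbb E_I\,\mathrm{KL}(\pi_D\|\pi_{D,I})\le\frac{\beta L^2}{2mN}=\frac{\sigma^2n^2}{2N}=O\Big(\frac p{\log p}\Big).$$
The negative part of $\log(\pi_D/\pi_{D,I})$ has $\pi_D$-expectation at most $1$. By Markov's inequality, (9) therefore fails with probability $o(1)$ over independent $I$ and $\theta\sim\pi_D$.

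By Corollary C.3 and a union bound, (10) fails on a set of $\pi_{D,I}$-measure $e^{-cp+o(p)}$. The part of this set on which (9) holds has $\pi_D$-measure at most $e^{t-cp+o(p)}=o(1)$. Thus $I$ certifies $\theta$ with probability $1-o(1)$. One more application of Markov's inequality proves the claim.

**Step 2: the envelope.** Define
$$q_D(\theta)=\max_{D'}\ e^{-\varepsilon\mathsf d(D,D')}\,\pi_{D'}(\theta)\,\mathbb 1(\theta\in T_{D'}).$$
By the triangle inequality, the envelopes of neighboring data sets differ pointwise by at most a factor $e^\varepsilon$. We show that
$$\int(q_D-\pi_D)_+\le e^{-\Omega(p)}. \tag{11}$$
Fix $D$. Let $D'$ differ from $D$ on an index set $\Sigma$ of size $k$, and let $\theta\in T_{D'}$. In each of three ranges of $k$, we bound $e^{-\varepsilon k}\pi_{D'}(\theta)$ by a function that does not depend on $D'$.

*Range $k\le k_0$.* Let $h=G_{D'}-G_D$, which is $(2Lk/n)$-Lipschitz. Jensen's inequality for the ratio of normalizing constants gives
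$$\log\frac{\pi_{D'}(\theta)}{\pi_D(\theta)}\le\beta\big(\mathbb E_{\pi_D}h-h(\theta)\big)=\sum_{i\in\Sigma}\Big[X_i^D(\theta)-X_i^{D'}(\theta)+\frac\beta n\big(\mathbb E_{\pi_D}\ell_i'-\mathbb E_{\pi_{D'}}\ell_i'\big)\Big].$$
In each summand, $-X_i^{D'}(\theta)\le\varepsilon/4$ because $\theta\in T_{D'}$. The last term is at most $2\sigma^2k\le\varepsilon/4$ by Lemma A.3(c). Hence
$$e^{-\varepsilon k}\pi_{D'}(\theta)\le\pi_D(\theta)\,e^{k(\max_iX_i^D(\theta)-\varepsilon/2)}\le\pi_D(\theta)+\pi_D(\theta)\sum_{i=1}^ne^{4k_0(X_i^D(\theta)-\varepsilon/2)}.$$
By (8), the second term on the right has integral at most $ne^{-\varepsilon^2/(8\sigma^2)}=e^{-\Omega(p)}$.

*Range $k_0<k\le k_1$.* The variable $|I\cap\Sigma|$ has mean $kN/n\to\infty$ and variance at most its mean. By Chebyshev's inequality, it is at most $(1+\xi)kN/n$ for at least three quarters of the sets $I$. So at least half of all $I$ have this property and also certify $\theta$ for $D'$.

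For such an $I$, the set $S=I\cap\Sigma$ is small. Also $\nu_{D',I,S}=\nu_{D,I,S}$, because $D$ and $D'$ agree on $I\setminus S$. Now (9) and (10) give
$$e^{-\varepsilon k}\pi_{D'}(\theta)\le e^{t+\eta p-\xi^2\varepsilon k}\,\nu_{D,I,S}(\theta)\le e^{t-\eta p}\,\nu_{D,I,S}(\theta).$$
Averaging over $I$ yields
$$e^{-\varepsilon k}\pi_{D'}(\theta)\le2e^{t-\eta p}\ \mathbb E_I\sum_{S\subseteq I\text{ small}}\nu_{D,I,S}(\theta).$$
The right side has integral $e^{-\eta p+o(p)}$.

*Range $k>k_1$.* Let $\beta_0=pm/(6L^2)$, which is less than $\beta$ for large $p$. For the potential $G_{D'}$, Lemma A.3(b) gives
$$Z(\beta)\ge(\beta_0/\beta)^pZ(\beta_0)\ge(\beta_0/\beta)^pe^{-p}\operatorname{vol}\mathcal C.$$
Since $\beta/\beta_0=O(n^2/p^2)$,
$$e^{-\varepsilon k}\pi_{D'}(\theta)\le\frac{\exp\big(-\varepsilon k_1+O(p\log(n/p))\big)}{\operatorname{vol}\mathcal C}\le\frac{e^{-p}}{\operatorname{vol}\mathcal C}.$$
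Adding the three bounds proves (11).

**Step 3: normalization.** We have $q_D\ge\pi_D\mathbb 1_{T_D}$. By Steps 1 and 2, there is a positive $\zeta=o(1)$ such that $|\int q_D-1|\le\zeta^2$ for every $D$. Define
$$w_D=1-(1-\zeta)\int q_D,\qquad\mathcal M_D=(1-\zeta)\,q_D+w_D\,\mathcal B_D.$$
Then $|w_D-\zeta|\le\zeta^2$, so $\mathcal M_D$ is a probability law.

For large $p$, any two weights $w_D$ differ by a factor at most $\frac{1+\zeta}{1-\zeta}\le e^{\varepsilon/2}$. Each of the two summands of $\mathcal M_D$ therefore changes by at most a factor $e^\varepsilon$ between neighbors. Hence $\mathcal M$ is $\varepsilon$-DP.

The inequality $\mathcal M_D\ge(1-\zeta)\pi_D\mathbb 1_{T_D}$ gives the total variation bound, and (11) gives (7). $\square$

### D.2 Risk Bounds

**Theorem D.2.** *In regime (1), the upper bounds of Table 1 hold for DP-ERM and DP-SCO.*

*Proof.* Integrate the nonnegative excess risk against (7). Since $n=o(p^2)$, the stability term $2L^2/(mn)$ is $o(1)$ units in every class. By Theorem B.1, the fallback $\mathcal B_D$ has risk $O(1)$ units, so it contributes $o(1)$ units. The measure $\rho_D$ contributes $e^{-\Omega(p)}L^2/m$, which is also $o(1)$ units.

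What remains is the empirical risk of $\pi_D$, which we bound by Lemmas A.4 and C.2. Up to a factor $(1-\xi)^{-2}+o(1)$, it is at most:

- $\displaystyle\frac p{\beta^*}+\frac{mR^2}4=\sqrt{\frac\kappa2}\cdot\frac{LRp}{\varepsilon n}$ for Convex;
- $\displaystyle\frac p{\beta^*}=\frac\kappa2\cdot\frac{L^2p^2}{m\varepsilon^2n^2}$ for $m$-SC;
- $\displaystyle\frac p{2\beta^*}=\frac\kappa8\cdot\frac{L^2p^2}{m\varepsilon^2n^2}$ for Smooth.

Letting $\xi\to0$ completes the proof. $\square$

## E Lower Bounds on DP-ERM and DP-SCO

We take the angle between the zero vector and any direction to be $\pi/2$.

**Lemma E.1.** *Let $u$ be uniform on the unit sphere of a $p'$-dimensional space. Suppose $D_u$ differs from a fixed $D_0$ in at most $k$ records. Let $W$ be a vector in that space computed from $D_u$ by an $\varepsilon$-DP mechanism. For $0<\phi<\pi/2$,*
$$\Pr[\angle(W,u)\le\phi]\le e^{\varepsilon k}(\sin\phi)^{p'-1}.$$

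*Proof.* By group privacy, the probability is at most $e^{\varepsilon k}$ times its value when $W$ is computed from $D_0$. In that case $W$ is independent of $u$, so the probability is at most the measure of a cap of angle $\phi$. The convex hull of this cap lies in a ball of radius $\sin\phi$. Surface area is monotone for convex bodies, so the cap has measure at most $(\sin\phi)^{p'-1}$. $\square$

### E.1 Minimax Lower Bounds

**Theorem E.2.** *In regime (1), the lower bounds of Table 1 hold for DP-ERM and DP-SCO.*

*Proof.* Fix $x>0$, put $k=\lfloor xp/\varepsilon\rfloor$, and fix $\phi\in(0,\pi/2)$ with $\sin\phi<e^{-x}$. Each ERM instance below consists of a fixed number of groups of $k$ identical records, padded with a default record.

For SCO, draw the records i.i.d. from the empirical distribution of that instance, and condition on their group labels. With probability $1-o(1)$, each group has at most $k+k^{2/3}$ records. In both problems, therefore, the probability in Lemma E.1 is $o(1)$ whenever $p'=p-O(1)$. It suffices to bound the excess loss when the relevant angles exceed $\phi$, and then to let $\sin\phi\uparrow e^{-x}$.

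**Convex.** Let $\mathcal C=\mathbb B(0,R)$. Use the default loss $0$ and one group with loss $L\|\theta-Ru\|$. If $\angle(\theta,u)>\phi$, the excess loss is at least $\frac knLR\sin\phi$. This gives the constant $xe^{-x}$, which is $1/e$ at $x=1$.

**$m$-SC.** Let $\mathcal C=\mathbb B(0,\frac Lm\sqrt{p/n})$ and $L'=L(1-\sqrt{p/n})$. Write $\theta_\perp$ for the component of $\theta$ orthogonal to $u$. For $\psi\in(0,\pi/2)$, use the default loss $\frac m2\|\theta\|^2$ and one group with loss
$$\tfrac m2\|\theta\|^2+L'\big(\sin\psi\,\|\theta_\perp\|-\cos\psi\,\langle u,\theta\rangle\big). \tag{12}$$
Both losses are $m$-strongly convex and $L$-Lipschitz on $\mathcal C$.

Put $K=L'k/n$. At a point with $\angle(\theta,u)=\omega$, the average loss is
$$\tfrac m2\|\theta\|^2-K\|\theta\|\cos(\psi+\omega).$$
Its minimum is $-K^2\cos^2\psi/(2m)$, which is attained inside $\mathcal C$ for large $p$. Take $\psi=\pi/4-\phi/2$. If $\omega>\phi$, the excess loss is at least
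$$\frac{K^2}{2m}\big(\cos^2\psi-\cos^2(\psi+\phi)\big)=\frac{K^2}{2m}\sin\phi.$$
This gives the constant $x^2e^{-x}/2$, which is $2/e^2$ at $x=2$.

**Smooth.** Fix $J$, and let $u_1,\dots,u_J$ be a uniformly random orthonormal frame. Group $j$ has $\ell(\theta)=-L\langle u_j,\theta\rangle$, and the default is $\ell=0$. With $Y=mn\theta/(Lk)$, the excess loss is
$$\frac{L^2k^2}{2mn^2}\Big\|Y-\sum_ju_j\Big\|^2.$$
Write $Y=\sum_ja_ju_j+v$, where $v$ is orthogonal to the frame. Condition on all the frame vectors except $u_j$. Then $u_j$ is uniform in their orthogonal complement, and the projection $a_ju_j+v$ of $Y$ onto that complement is a function of the output. By Lemma E.1 and a union bound, with probability $1-o(1)$ we have $\|v\|\ge a_j\tan\phi$ for every $j$.

Let $a$ be $\max_ja_j$ clipped to $[0,1]$. On this event,
$$\Big\|Y-\sum_ju_j\Big\|^2\ge J(1-a)^2+a^2\tan^2\phi\ge\frac{J\tan^2\phi}{J+\tan^2\phi}.$$
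After taking $p\to\infty$, let $J\to\infty$ and $\sin\phi\uparrow e^{-x}$. This gives the constant
$$\frac{x^2}{2(e^{2x}-1)}=\frac18\cdot\frac{(2x)^2}{e^{2x}-1},$$
whose maximum over $x$ is $\kappa/8$. $\square$

### E.2 Sharpness of the Critical Temperature

**Theorem E.3.** *Assume (1). In the class $m$-SC, let $\mathcal C=\mathbb B(0,\frac Lm\sqrt{p/n})$ and $\beta=(1+\xi)^2\beta^*$ for a fixed $\xi>0$. Every $\varepsilon$-DP mechanism is at total variation distance $1-o(1)$ from $\pi_D$ on some data set $D$.*

*Proof.* Let $x$ attain the maximum defining $\kappa$. Use the instance (12) with $k=\lfloor xp/\varepsilon\rfloor$ and $K=L'k/n$. By (3),
$$1+\frac{\beta K^2}{2mp}\longrightarrow s:=1+(1+\xi)^2(e^x-1)>e^x.$$
In the coordinates $z=\sqrt{\beta m/p}\,\theta$, the stationary density is proportional to
$$\exp\Big(-p\big[\tfrac12\|z\|^2+a\|z_\perp\|-b\langle u,z\rangle\big]\Big),\qquad(a,b)=K\sqrt{\frac\beta{mp}}\,(\sin\psi,\cos\psi).$$
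Here $a^2+b^2\to2(s-1)$. We can therefore choose $\psi$ so that $a\to(s-1)/\sqrt s$ and $b^2\to s-1/s$.

First ignore the constraint. Then $\langle u,z\rangle\sim\mathcal N(b,1/p)$. The norm $y=\|z_\perp\|$ has density proportional to $y^{p-2}e^{-p(y^2/2+ay)}$. This density is $p$-strongly log-concave, so $y$ concentrates at its mode. The mode tends to the positive root of $1/y=y+(s-1)/\sqrt s$, which is $s^{-1/2}$.

In these coordinates the radius of $\mathcal C$ is $\Theta(\sqrt{n/p})\to\infty$, so the constraint does not affect either limit. Hence, under $\pi_{D_u}$, the angle $\angle(\theta,u)$ tends in probability to $\arcsin(1/s)$.

Choose $\phi$ with $1/s<\sin\phi<e^{-x}$. The event $\angle(\theta,u)\le\phi$ has probability $1-o(1)$ under $\pi_{D_u}$ for every $u$. By Lemma E.1, it has probability $o(1)$ under the private mechanism for some $u$. $\square$
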